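# Divergence and Metastability of Subsampling MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling MCMC replaces the likelihood of $n$ observations by a bias-corrected estimate based on $m$ of them. Its standard justification is a theorem of Quiroz, Kohn, Villani and Tran, which places its stationary distribution within $O(n^{-1}m^{-2})$ of the posterior in total variation. We show that this theorem is false and determine what the algorithm does instead. For logistic, probit and Poisson regression with a Gaussian prior and more than one effective parameter, there is no stationary distribution and the chain tends to infinity almost surely. This holds for every such data set, every $m$, and every bias correction that is right on populations with zero variance. On compact parameter spaces we give a criterion, for all $m=O(n)$, that separates the published rate from complete failure. When the method fails and $m\log n=o(n)$, it is metastable: it is accurate for about $e^{nB}$ iterations and wrong thereafter, where $B$ is an explicit mountain pass height. Finally, we show that capping the estimator restores the published rate under a moment condition, and we prove a matching lower bound on the bias of all nonnegative estimators.

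## 1. Introduction

Markov chain Monte Carlo (MCMC) is expensive for large data sets because every iteration evaluates the whole likelihood. Subsampling methods evaluate only a few of its terms. Most of them change the distribution being sampled, so their use rests on theorems showing that the change is small.

**Subsampling MCMC.** A pseudo-marginal (PM) algorithm is exact if its likelihood estimator is nonnegative and unbiased (Andrieu and Roberts, 2009). Such an estimator cannot be built from unbiased log-likelihood estimates without bounds on them (Jacob and Thiery, 2015). Quiroz et al. (2019), henceforth QKVT, therefore accept a small bias. They estimate the log-likelihood with control variates, subtract half of its estimated variance, following Ceperley and Dewing (1999), and exponentiate.

Theorem 1 of QKVT states that the resulting perturbed posterior is within $O(n^{-1}m^{-2})$ of the true posterior. This bound is also the justification of perturbed Hamiltonian Monte Carlo with energy conserving subsampling (Dang et al., 2019, Section 4.2). It remains the accepted guarantee for the method (Rudolf et al., 2024; Quiroz et al., 2026).

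**Our contribution.** We disprove this bound and replace it by four results.

1. In standard regression models, including the logistic regression used by QKVT, the chain diverges almost surely (Theorem 1). The result is not asymptotic. Neither a larger subsample nor a higher order bias correction prevents it.
2. On a compact parameter space, an explicit function $\Phi_\alpha$, with $\alpha=\lim m/n$, decides the outcome. Apart from a boundary case, either the published rate holds, with a constant that we identify, or the perturbed and true posteriors become mutually singular (Theorem 2). Two fair coins already give the second outcome for every $m=o(n)$.
3. A chain started near the posterior has the published accuracy until an exponentially large time, and its ergodic averages are wrong after that time. We find the exponent (Theorem 3). This reconciles the first two results with the good behavior reported in experiments.
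4. Capping the estimated correction to the control variates at $m$ repairs the method. The capped estimator has a finite-sample bias bound with universal constants, which is optimal in the regime of large corrections (Theorem 4). It attains the published rate without bounded derivatives or a compact parameter space (Corollary 1).

**Where the published argument fails.** QKVT bound the relative bias of the likelihood estimator by $O((na_n(\theta)/m)^2)$, where $a_n(\theta)$ is twice the largest control variate error. The derivation requires $na_n(\theta)/m$ to be small, but the bound is then integrated over all $\theta$. At a fixed distance from the mode, $a_n(\theta)$ is of order one. There, a subsample of nearly identical observations has almost no estimated variance and can overestimate the likelihood by a factor $e^{cn}$. Such subsamples have probability $e^{-o(n)}$ when $m=o(n)$, so they dominate the expectation.

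**Related work.** Bardenet et al. (2017) show that exponentiating a plain subsample average distorts the target. Johndrow et al. (2020) give lower bounds on the cost of subsampling, which leave room for methods with accurate control variates. Medina-Aguayo et al. (2016) construct transient examples of a different algorithm, which re-estimates the current likelihood at every step. Exact subsampling is possible with known bounds on the log-likelihood terms (Bierkens et al., 2019; Cornish et al., 2019; Prado et al., 2024) or with signed weights (Quiroz et al., 2021). Our negative results do not apply to those exact methods.

Truncation has been used before. Chen et al. (2026) clip the factors of a Poisson-type estimator. Closest to our repair, Zhao and Tang (2026) truncate the correction to first order control variates at zero, as a technical device. For smooth losses on a compact space and $m\ge\sqrt n$, they obtain an error of order $1/m$ up to logarithms. Our proofs use the flow criterion for transience of Lyons (1983) and the path method for energy barriers of Holley and Stroock (1988). To our knowledge, the failure of the QKVT bound has not been established before.

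**Article outline.** Section 2 defines the estimator and the chain. Section 3 states the results and Section 4 applies them to logistic regression. Section 5 concludes. The supplement contains two inequalities for reversible chains in Section S1 and the proofs in Section S2.

## 2. Sampling-based Likelihood Estimators

### 2.1. The estimator and its control variates

Let $\ell_i(\theta)$ be the log-likelihood of observation $i$, with $\theta\in\Theta\subset\mathbb R^p$. Write $\ell=\sum_i\ell_i$ and $L=e^\ell$, and let $\pi\propto Lp_\Theta$ be the posterior under the prior density $p_\Theta$. Given control variates $q_i(\theta)$, put $q=\sum_iq_i$ and $d_i=\ell_i-q_i$.

For a subsample $u\in\{1,\dots,n\}^m$, let $\bar d_u$ and $\hat\sigma_u^2$ be the mean and the variance, with divisor $m$, of $d_{u_1},\dots,d_{u_m}$. The QKVT estimator is

$$
\widehat L(\theta,u)=\exp\Big(q(\theta)+n\bar d_u(\theta)-\frac{n^2}{2m}\hat\sigma_u^2(\theta)\Big).\tag{2.1}
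$$

The $u_j$ are independent and uniform unless stated otherwise. The perturbed likelihood is $L_m(\theta)=\mathrm E\,\widehat L(\theta,u)$. The perturbed posterior is $\pi_m\propto L_mp_\Theta$, if this can be normalized. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $L^1$ distance between distributions, whose largest value is 2.

QKVT use two kinds of control variates. The *parameter expanded* $q_i$ is the second order Taylor polynomial of $\ell_i$ at a reference point $\theta^\star$. The *data expanded* $q_i$ is a second order expansion in the data around a cluster centroid. If $\ell_i(\theta)=h_i(x_i^T\theta)$, clusters are formed within each response category, and $c_i$ is the centroid for observation $i$, then

$$
q_i(\theta)=h_i(c_i^T\theta)+h_i'(c_i^T\theta)(x_i-c_i)^T\theta+\tfrac12h_i''(c_i^T\theta)\big((x_i-c_i)^T\theta\big)^2.\tag{2.2}
$$

### 2.2. The Markov chain

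Split the $m$ positions of $u$ into $G\le m$ blocks. From $(\theta,u)$, propose $\theta'$ from a density $g(\cdot\mid\theta)$, and obtain $u'$ by redrawing one uniformly chosen block. Accept or reject the pair by the Metropolis–Hastings rule for the unnormalized density

$$
\mu(\theta,u)=n^{-m}\widehat L(\theta,u)p_\Theta(\theta).\tag{2.3}
$$

The case $G=1$ is the standard PM algorithm, and $G>1$ is the block PM algorithm of Tran et al. (2016). Our results hold for every $G$. We denote the iterates by $(\theta^{(k)},u^{(k)})$.

### 2.3. Constant subsamples

**Lemma 1.** *For each $\theta$, with $w_i=nd_i(\theta)/m$:*

*(i) $\widehat L(\theta,u)\le e^{q+n\max_id_i}$ for every $u$, and $L_m\ge n^{-m}e^{q+n\max_id_i}$.*

*(ii)*
$$
L_m=e^{q}\sqrt{\frac m{2\pi}}\int_{\mathbb R}\Big(\frac1n\sum_{i=1}^ne^{w_i-(w_i-y)^2/2}\Big)^mdy .
$$

The lower bound in (i) comes from a subsample of the form $(i,\dots,i)$. Only one property of (2.1) is needed for this.

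**Definition 1.** A positive estimator $\widehat L$, with $\log\widehat L$ measurable and locally bounded, is *faithful* if there is a $c>0$ such that, for all $i$ and $\theta$,

$$
\widehat L(\theta,(i,\dots,i))\ge c\exp\big(q(\theta)+nd_i(\theta)\big).
$$

The sampled differences on $(i,\dots,i)$ are those that would be seen if all $n$ differences were equal to $d_i$. The likelihood would then be exactly $e^{q+nd_i}$. So a rule that sees only $\theta$, $q$ and the sampled differences must satisfy this inequality if it is correct within a constant factor on populations with zero variance. In particular, the estimator remains faithful if the variance correction in (2.1) is replaced by any locally bounded function of the centered sample, such as a higher order cumulant correction.

## 3. Long-run Behavior of Subsampling MCMC

### 3.1. Divergence on unbounded parameter spaces

Let $\Theta=\mathbb R^p$, let the prior be Gaussian with precision matrix $Q$, and let $\ell_i(\theta)=h_i(x_i^T\theta)$ with $h_i$ twice continuously differentiable. Consider the following two cases.

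**(a)** The control variates are parameter expanded at an arbitrary $\theta^\star$. For each $i$, $\liminf h_i(\eta)/\eta^2\ge0$ as $\eta\to+\infty$ or as $\eta\to-\infty$. With $H=-\nabla^2\ell(\theta^\star)$, the matrix $H+Q$ is positive definite and
$$
p_{\rm eff}:=\operatorname{tr}\big((H+Q)^{-1}H\big)>1 .
$$

**(b)** The model is logistic regression and the control variates are (2.2). For some unit vector $e$, the set $S=\{j:c_j^Te=0\}$ is nonempty and
$$
(n-|S|)\max_{j\in S}(x_j^Te)^2>4e^TQe .
$$

The growth condition in (a) holds for logistic, probit, Poisson and Student-$t$ regression. The number $p_{\rm eff}$ is the usual effective number of parameters, and is close to $p$ when the data dominate the prior.

**Theorem 1.** *Suppose that (a) or (b) holds. Then, for every $m\ge1$ and every faithful estimator, including (2.1):*

*(i) $\int L_m(\theta)p_\Theta(\theta)\,d\theta=\infty$.*

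*(ii) Let $g$ be positive and continuous, with $\inf_{|\theta'-\theta|\le3}\log g(\theta'\mid\theta)\ge-o(|\theta|^2)$ as $|\theta|\to\infty$. From every starting state, $|\theta^{(k)}|\to\infty$ almost surely.*

The proofs of all results are in Section S2. The condition on $g$ covers both proposals used by QKVT, the Gaussian random walk and the Student-$t$ independence proposal. Since $\theta^\star$ is arbitrary, part (i) also contradicts their Corollary 1 on pilot reference points.

Changing the sampler does not help. An irreducible chain with a stationary distribution is recurrent, and its invariant measure is then unique up to scale (Meyn and Tweedie, 2009, Proposition 10.1.1 and Theorem 10.0.1). By (i), no irreducible chain that preserves $\mu$ has a stationary distribution.

The Hamiltonian sampler of Dang et al. (2019) updates $\theta$ with $u$ fixed. When $p$ is large, even this conditional target can be improper, and no index needs to be repeated.

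**Proposition 1.** *Consider logistic regression with parameter expanded control variates and the estimator (2.1). Put $\omega_i=-h_i''(x_i^T\theta^\star)$, and let $\Gamma_u$ be the $m\times m$ matrix with entries $(\omega_{u_j}\omega_{u_k})^{1/2}x_{u_j}^T(H+Q)^{-1}x_{u_k}$. If $\Gamma_u$ is invertible and $\operatorname{tr}\Gamma_u^{-1}<n$, then $\int\mu(\theta,u)\,d\theta=\infty$.*

For example, if $\Gamma_u$ is diagonal with the typical leverage $p/n$ in each position, the condition is $m<p$.

### 3.2. Perturbation analysis on compact parameter spaces

A compact parameter space makes $\pi_m$ proper. We now determine when it is accurate.

**Assumption 1.** *The following hold.*

- *(A1) $\Theta$ is compact and convex, and $p_\Theta$ is positive and continuous on $\Theta$.*
- *(A2) $\ell_i(\theta)=\ell(z_i;\theta)$, where the $z_i$ are i.i.d. with compact support $\mathcal Z$. The function $\ell(z;\theta)$ and its first three $\theta$-derivatives are jointly continuous.*
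- *(A3) $\mathrm E\,\ell(z;\theta)$ has a unique maximizer $\theta_0$, which is an interior point, and $J=-\mathrm E\nabla^2\ell(z;\theta_0)$ is positive definite.*
- *(A4) The control variates are parameter expanded, with $\theta^\star\to\theta_0$ and $\nabla\ell(\theta^\star)=o(\sqrt n)$ almost surely.*

Part (A4) holds for the maximum likelihood estimate, and for the posterior mode if the prior is smooth. In Sections 3.2 and 3.3 the estimator is (2.1), and all limits hold for almost every data sequence.

Let $r(z,\theta)$ be $\ell(z;\theta)$ minus its second order Taylor polynomial at $\theta_0$. Define

$$
\Phi_0(\theta)=-\tfrac12(\theta-\theta_0)^TJ(\theta-\theta_0)+\max_{z\in\mathcal Z}r(z,\theta),\tag{3.1}
$$

and, for $\alpha>0$,

$$
\Phi_\alpha(\theta)=-\tfrac12(\theta-\theta_0)^TJ(\theta-\theta_0)+\alpha\max_{y\in\mathbb R}\log\mathrm E\exp\Big\{\frac{r(z,\theta)}\alpha-\frac12\Big(\frac{r(z,\theta)}\alpha-y\Big)^2\Big\}.
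$$

Each $\Phi_\alpha$ is continuous and has a strict local maximum of height zero at $\theta_0$. The limit of the true log-likelihood ratio per observation is (3.1) with the *mean* of $r$ in place of its *maximum*. Finally, with $X\sim\mathcal N(0,J^{-1})$, put

$$
V(x)=\operatorname{Var}\big(\tfrac16\nabla^3\ell(z;\theta_0)[x,x,x]\big),\qquad \kappa=\tfrac12\mathrm E\,|V(X)-\mathrm EV(X)| .
$$

**Theorem 2.** *Suppose that Assumption 1 holds and $m/n\to\alpha\in[0,\infty)$. Then:*

*(i) $n^{-1}\log\big(L_m(\theta)/L(\theta^\star)\big)\to\Phi_\alpha(\theta)$ uniformly on $\Theta$.*

*(ii) If $\Phi_\alpha(\theta)<0$ for all $\theta\ne\theta_0$, then $nm^2\|\pi_m-\pi\|_1\to\kappa$.*

*(iii) If $\Phi_\alpha(\theta)>0$ for some $\theta$, then $\|\pi_m-\pi\|_1\to2$.*

*For $\alpha=0$, parts (i) and (iii) also hold for sampling without replacement.*

Thus, if $\Phi_0$ is positive somewhere, no sublinear subsample size gives an accurate stationary distribution. Section 4 shows that this is the normal situation in logistic regression.

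**Remark 1.** Let $\sigma^2$ be the variance of the log-likelihood estimator. The constant $\kappa$ arises from a relative bias $\sigma^2/(2m)$ near the mode. The error diagnostic in Section 3.3 of QKVT omits this term. It is also evaluated only at draws from the chain, so it does not see the distant mass responsible for (iii).

### 3.3. The lifetime of the algorithm

Suppose that $\max\Phi_0>0$. For $F\subset\Theta$, let

$$
b(F)=\inf_\gamma\max_{0\le t\le1}\big\{-\Phi_0(\gamma(t))\big\},
$$

where the infimum is over continuous paths in $\Theta$ from $\theta_0$ to $F$. Put

$$
B_-=b\big(\{\Phi_0\ge0\}\setminus\{\theta_0\}\big),\qquad B_+=b\big(\{\Phi_0>0\}\big).
$$

Then $0<B_-\le B_+<\infty$. The two numbers have a common value $B$ unless $\Phi_0$ has a second local maximum of height exactly zero.

Let $\Theta_n=\{\theta:|\theta-\theta^\star|\le n^{-2/5}\}$. Let $\nu_n$ be $\mu$ restricted to $\theta\in\Theta_n$ and normalized. We start the chain from $\nu_n$, which is within $o(1)$ in total variation of an exact posterior draw paired with a fresh subsample.

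**Theorem 3.** *Suppose that Assumption 1 holds, $\max\Phi_0>0$ and $m\log n=o(n)$. Suppose that $g(\theta'\mid\theta)$ is at least one when $|\theta'-\theta|\le1/n$ and vanishes when $|\theta'-\theta|>\delta_n$, for some $\delta_n\to0$. Then, for every $\epsilon>0$:*

*(i) Uniformly over $0\le k\le e^{n(B_--\epsilon)}$,*
$$
\big\|\operatorname{Law}(\theta^{(k)})-\pi\big\|_1=\frac{\kappa+o(1)}{nm^2}.
$$

*(ii) Uniformly over $N\ge e^{n(B_++\epsilon)}$,*
$$
\Big\|\frac1N\sum_{k=0}^{N-1}\operatorname{Law}(\theta^{(k)})-\pi\Big\|_1\to2 .
$$

An example of such a proposal is the usual Gaussian random walk with covariance of order $1/n$, truncated at radius $1/\log n$. The exponent does not depend on $m$, $G$ or the proposal. The published rate therefore describes a long transient phase of the chain, and running longer eventually destroys it.

### 3.4. A capped estimator

Theorem 1 shows that a repair must give up faithfulness. We propose

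$$
\widetilde L(\theta,u)=\min\big\{\widehat L(\theta,u),\,e^{q(\theta)+m}\big\},\tag{3.2}
$$

with $\widehat L$ as in (2.1). Write $\widetilde L_m$ and $\widetilde\pi_m$ for the corresponding perturbed likelihood and posterior. The cap needs no extra evaluations and no tuning.

The cap is also rarely active. A mean and a median differ by at most one standard deviation, and $s-s^2/2\le1/2$. Hence
$$
\log\widehat L\le q+n\operatorname{median}_j(d_{u_j})+m/2 .
$$
So (3.2) differs from (2.1) only if at least half of the sampled differences exceed $m/(2n)$.

The next result allows any model, any dimension and any control variates. Define

$$
\Delta(\theta)=n\Big(\frac1n\sum_{i=1}^n|d_i(\theta)|^3\Big)^{1/3},\qquad\varepsilon(\theta)=\frac{\Delta(\theta)^2+\Delta(\theta)^3}{m^2}.
$$

**Theorem 4.** *There are universal constants $a_0\in(0,1)$ and $C$ such that the following hold.*

*(i) If $\Delta(\theta)\le a_0m$, then $1-C\varepsilon(\theta)\le\widetilde L_m(\theta)/L(\theta)\le e^{C\varepsilon(\theta)}$.*

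*(ii) For every measurable $A\subset\{\Delta\le a_0m\}$ for which the right side below is finite, $\widetilde\pi_m$ is proper and*
$$
\tfrac12\|\widetilde\pi_m-\pi\|_1\le\int_A(e^{C\varepsilon}-1)\,d\pi+\pi(A^c)+e^m\frac{\int_{A^c}e^qp_\Theta\,d\theta}{\int Lp_\Theta\,d\theta}.
$$

*(iii) Fix $\theta$ and $q$, and let $\Delta_0\le m\le\min(n/2,\Delta_0n^{1/3}/4)$. Let $L'$ be any nonnegative randomized estimator that reads at most $m$ of the $d_i$, chosen adaptively. Then there are differences with $\Delta\le\Delta_0$ for which*
$$
\big|\log(\mathrm EL'/L)\big|\ge\frac{\Delta_0^3}{256\,m^2}.
$$

When $\Delta_0\ge1$ and $\Delta_0^3/m^2$ is small, parts (i) and (iii) match up to a constant in the range of (iii). Part (i) also covers the large variances used in block PM. The variance of the log-likelihood estimator can be of order $\Delta^2/m$, and this may diverge while $\varepsilon\to0$.

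We now recover the published rate. The data are fixed and $\Theta$ may be unbounded.

**Assumption 2.** *The dimension is fixed and the control variates are parameter expanded. There are $\delta,\lambda,M>0$ such that, for all large $n$, the ball $U=\{|\theta-\theta^\star|\le\delta\}$ lies in $\Theta$ and:*

- *(B1) $|\nabla\ell(\theta^\star)|\le M\sqrt n$, and the eigenvalues of $-\nabla^2\ell(\theta^\star)/n$ lie in $[\lambda,M]$.*
- *(B2) $|d_i(\theta)|\le M_i|\theta-\theta^\star|^3$ on $U$, where $n^{-1}\sum_iM_i^3\le M^3$.*
- *(B3) $p_\Theta\le M$ on $\Theta$ and $p_\Theta\ge\lambda$ on $U$.*
- *(B4) $\pi(|\theta-\theta^\star|>\delta')=O(n^{-3})$ for every fixed $\delta'>0$.*

**Corollary 1.** *Under Assumption 2 there is a $c>0$ such that, uniformly over $1\le m\le cn$,*
$$
\|\widetilde\pi_m-\pi\|_1=O\Big(\frac1{nm^2}\Big).
$$

The algorithm does not need to know any of these constants. Nothing is assumed about the individual $\ell_i$ outside $U$.

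## 4. Applications

### 4.1. Logistic regression

QKVT use the prior precision $Q=I/10$. Then $p_{\rm eff}=\sum_k\lambda_k/(\lambda_k+0.1)$, where the $\lambda_k\ge0$ are the eigenvalues of $H$. Case (a) of Theorem 1 therefore holds as soon as two eigenvalues exceed $0.1$, and in regular problems they are of order $n$. For case (b), take $e$ orthogonal to exactly one centroid. If that cluster has $N_c$ members, it is enough that one of them has $(x_j^Te)^2>0.4/(n-N_c)$.

Now let the covariates be bounded and i.i.d., with $p\ge2$, and suppose that Assumption 1 holds. Write $\omega(x)=-h''(x^T\theta_0)$ and $\tau(x)=x^TJ^{-1}x$. Since $\mathrm E[\omega\tau]=p$, some support point $x$ has $\omega\tau\ge p$. The log-likelihood is Lipschitz, so

$$
\Phi_0(\theta_0+sJ^{-1}x)\ge\tfrac12s^2\tau(\omega\tau-1)-O(s).
$$

Hence Theorem 2(iii), for every $m=o(n)$, and Theorem 3 apply whenever $\Theta$ contains a sufficiently large fixed ball.

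### 4.2. An explicit barrier

Take $p\ge2$ fair coins with log odds $\theta\in[-7,7]^p$ and a uniform prior. Each observation is one toss of a uniformly chosen coin, together with its label. Then $\theta_0=0$ and $J=I/(4p)$, and the remainder for coin $j$ is $\theta_j^2/8-\log\cosh(\theta_j/2)\ge0$. Thus

$$
\Phi_0(\theta)=\max_j\Big\{\chi(\theta_j)-\frac1{8p}\sum_{l\ne j}\theta_l^2\Big\},\qquad\chi(s)=\Big(1-\frac1p\Big)\frac{s^2}8-\log\cosh\frac s2 .
$$

The even function $\chi$ decreases from zero to a minimum at some $s_*>0$ and then increases, and $\chi(7)>0$. So $\|\pi_m-\pi\|_1\to2$ for every $m=o(n)$.

On the cube $[-s_*,s_*]^p$, the function $\Phi_0$ is negative except at the origin. On the boundary of the cube it is at most $\max\{\chi(s_*),-s_*^2/(8p)\}=\chi(s_*)$. A path along a coordinate axis attains this value. Therefore

$$
B_-=B_+=\max_{t\ge0}\Big\{\log\cosh t-\Big(1-\frac1p\Big)\frac{t^2}2\Big\}.
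$$

This is about $0.33$ for $p=2$, and is asymptotic to $3/(4p^2)$ as $p$ grows.

## 5. Conclusions and Future Research

The bias-corrected Subsampling MCMC algorithm has no stationary distribution in its main applications. On a compact space, its stationary distribution can be asymptotically singular to the posterior. Its accuracy is a metastable effect, whose duration in fixed dimension is exponential in $n$. Our results therefore do not call the reported experiments into question. The cap (3.2) gives the method the guarantee it was believed to have, at no extra cost.

Section 4.2 shows that the barrier can fall quickly with the dimension. It remains to find the lifetime when $p$ grows with $n$ or the covariates have heavy tails. We have also not studied the variant of QKVT that uses correlated inclusion indicators and a Horvitz–Thompson estimator.

## References

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics*, 37:697–725.

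Bardenet, R., Doucet, A., and Holmes, C. (2017). On Markov chain Monte Carlo methods for tall data. *Journal of Machine Learning Research*, 18:1–43.

Bierkens, J., Fearnhead, P., and Roberts, G. (2019). The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Annals of Statistics*, 47:1288–1320.

Ceperley, D. M. and Dewing, M. (1999). The penalty method for random walks with uncertain energies. *Journal of Chemical Physics*, 110:9812–9820.

Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

Cornish, R., Vanetti, P., Bouchard-Côté, A., Deligiannidis, G., and Doucet, A. (2019). Scalable Metropolis–Hastings for exact Bayesian inference with large datasets. *International Conference on Machine Learning*.

Dang, K.-D., Quiroz, M., Kohn, R., Tran, M.-N., and Villani, M. (2019). Hamiltonian Monte Carlo with energy conserving subsampling. *Journal of Machine Learning Research*, 20.

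Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Communications in Mathematical Physics*, 115:553–569.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Annals of Statistics*, 43:769–784.

Johndrow, J. E., Pillai, N. S., and Smith, A. (2020). No free lunch for approximate MCMC. arXiv:2010.12514.

Lyons, T. (1983). A simple criterion for transience of a reversible Markov chain. *Annals of Probability*, 11:393–402.

Medina-Aguayo, F. J., Lee, A., and Roberts, G. O. (2016). Stability of noisy Metropolis–Hastings. *Statistics and Computing*, 26:1187–1211.

Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd edition. Cambridge University Press.

Prado, E., Nemeth, C., and Sherlock, C. (2024). Metropolis–Hastings with scalable subsampling. arXiv:2407.19602.

Quiroz, M., Bhaskaran, A., Wang, Z., and Goodwin, T. (2026). Stabilised weighted data subsampling for accelerated Bayesian inference in models with recursive likelihoods. arXiv:2605.13397.

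Quiroz, M., Kohn, R., Villani, M., and Tran, M.-N. (2019). Speeding up MCMC by efficient data subsampling. *Journal of the American Statistical Association*, 114:831–843. arXiv:1404.4178.

Quiroz, M., Tran, M.-N., Villani, M., Kohn, R., and Dang, K.-D. (2021). The block-Poisson estimator for optimally tuned exact subsampling MCMC. *Journal of Computational and Graphical Statistics*, 30:877–888.

Rudolf, D., Smith, A., and Quiroz, M. (2024). Perturbations of Markov chains. arXiv:2404.10251.

Tran, M.-N., Kohn, R., Quiroz, M., and Villani, M. (2016). The block pseudo-marginal sampler. arXiv:1603.02485.

Zhao, W. and Tang, R. (2026). Subsampling approximations to Gibbs posteriors with non-smooth losses. arXiv:2611.38721.

---

# Supplement

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## S1. Two inequalities for the chain

The transition kernel $P$ is reversible with respect to the $\sigma$-finite measure $\mu$, so it is a self-adjoint contraction on $L^2(\mu)$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of this space. The proposal $K(u,u')$ for the subsample is symmetric, and the Dirichlet form $\mathcal E(f)=\langle f,f-Pf\rangle$ is

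$$
\mathcal E(f)=\frac12\sum_{u,u'}K(u,u')\iint\min\big\{\mu(\theta,u)g(\theta'|\theta),\,\mu(\theta',u')g(\theta|\theta')\big\}\big(f(\theta,u)-f(\theta',u')\big)^2d\theta\,d\theta'.
$$

Fix a radius $\rho$, and let $v_\rho$ be the volume of a ball of that radius. A *cell* is a set $\mathcal C=D\times\{u\}$, where $D\subset\Theta$ is such a ball. Let $f_{\mathcal C}$ be the Lebesgue average of $f(\cdot,u)$ over $D$.

Two cells are *adjacent* if their subsamples differ in at most one block. In that case $K(u,u')\ge n^{-m}/m$, and we define

$$
\operatorname{con}(\mathcal C,\mathcal C')=\frac{v_\rho^2}{mn^m}\,\inf_{\mathcal C\cup\mathcal C'}\mu\;\inf_{\theta\in D,\,\theta'\in D'}\min\{g(\theta'|\theta),g(\theta|\theta')\}.
$$

**Lemma S1.** *If consecutive cells in $\mathcal C_0,\dots,\mathcal C_l$ are adjacent, then every $f\in L^2(\mu)$ satisfies*

$$
|f_{\mathcal C_0}|\le\sqrt{2\mathcal E(f)}\sum_{j<l}\operatorname{con}(\mathcal C_j,\mathcal C_{j+1})^{-1/2}+\|f\|\Big(v_\rho\inf_{\mathcal C_l}\mu\Big)^{-1/2}.
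$$

*Proof.* Keep only the part of $\mathcal E(f)$ over $\mathcal C_j\times\mathcal C_{j+1}$. Jensen's inequality gives $2\mathcal E(f)\ge\operatorname{con}(\mathcal C_j,\mathcal C_{j+1})(f_{\mathcal C_j}-f_{\mathcal C_{j+1}})^2$. It also gives $\|f\|^2\ge v_\rho(\inf_{\mathcal C_l}\mu)f_{\mathcal C_l}^2$. Now use the triangle inequality. ∎

**Lemma S2.** *Let $\nu$ be a probability measure with $\varphi=d\nu/d\mu\in L^2(\mu)$. Suppose that $(\int f\,d\nu)^2\le R\,\mathcal E(f)+W\|f\|^2$ for all $f\in L^2(\mu)$. Then, for every $N\ge1$, the chain started from $\nu$ satisfies*

$$
\sum_{k<N}\mathrm E_\nu\,\varphi(\theta^{(k)},u^{(k)})\le6(R+NW).
$$

*Proof.* Put $t=N/(N+1)$ and $f=\sum_{k\ge0}t^kP^k\varphi$, so that $f-tPf=\varphi$. Then

$$
\langle f,\varphi\rangle=t\,\mathcal E(f)+(1-t)\|f\|^2 .
$$

The hypothesis gives $\langle f,\varphi\rangle^2\le\big(R/t+W/(1-t)\big)\langle f,\varphi\rangle$. Hence $\langle f,\varphi\rangle\le2(R+NW)$. On the other hand, $\langle f,\varphi\rangle=\sum_kt^k\mathrm E_\nu\varphi(\theta^{(k)},u^{(k)})$. All terms are nonnegative, and $t^k\ge1/3$ for $k<N$. ∎

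## S2. Proofs

### Proof of Lemma 1

The upper bound in (i) follows from $\hat\sigma_u^2\ge0$. Equality holds when all $u_j$ equal one maximizing index, an event of probability $n^{-m}$.

For (ii), let $\bar w$ be the mean of the $w_{u_j}$. Then $\log\widehat L=q+\sum_jw_{u_j}-\frac12\sum_j(w_{u_j}-\bar w)^2$. The Gaussian identity of Hubbard and Stratonovich gives

$$
e^{-\frac12\sum_j(w_{u_j}-\bar w)^2}=\sqrt{\frac m{2\pi}}\int e^{-\frac12\sum_j(w_{u_j}-y)^2}dy .
$$

Take expectations and use independence. ∎

### Proof of Theorem 1

We first find an index $i$, a unit vector $e$ and a radius $\rho\le1$ such that, for all large $s$,

$$
\mu(se+\zeta,(i,\dots,i))\ge\exp(cs^2)\qquad\text{whenever }|\zeta|\le\rho.\tag{S1}
$$

By faithfulness, it is enough to bound $\log p_\Theta+q-nq_i+n\ell_i$ from below.

*Case (a).* Put $\omega_j=-h_j''(x_j^T\theta^\star)$ and $\tau_j=x_j^T(H+Q)^{-1}x_j$. Since $H=\sum_j\omega_jx_jx_j^T$, we have $\sum_j\omega_j\tau_j=p_{\rm eff}$. So some $i$ has $n\omega_i\tau_i>1$.

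The function $\log p_\Theta+q-nq_i$ is a quadratic polynomial with leading part $\frac12\theta^T(n\omega_ix_ix_i^T-H-Q)\theta$. At $\theta=(H+Q)^{-1}x_i$ this part equals $\frac12\tau_i(n\omega_i\tau_i-1)>0$. Take $e$ proportional to $\pm(H+Q)^{-1}x_i$, with the sign for which the growth condition gives $\ell_i(se+\zeta)\ge-o(s^2)$. This proves (S1) with $\rho=1$.

*Case (b).* Let $i\in S$ maximize $(x_j^Te)^2$, and let $\theta=se+\zeta$. In logistic regression $|h_j'|\le1$. Also $-h_j''$ lies in $(0,1/4]$, equals $1/4$ at zero and decays exponentially. Therefore $\ell_i=O(s)$, and (2.2) gives

- $q_j=O(s)$ for $j\notin S$;
- $q_j\ge-s^2(x_i^Te)^2/8-O(s)$ for $j\in S$;
- $-q_i\ge\omega_\rho s^2(x_i^Te)^2/2-O(s)$, where $\omega_\rho=\min_{|\eta|\le\rho|c_i|}\{-h_i''(\eta)\}$.

Thus

$$
\log p_\Theta+q-nq_i+n\ell_i\ge\frac{s^2}2\Big\{\Big(n\omega_\rho-\frac{|S|}4\Big)(x_i^Te)^2-e^TQe\Big\}-O(s).
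$$

Since $\omega_\rho\to1/4$ as $\rho\to0$, (S1) holds for small $\rho$.

Part (i) follows from (S1). For (ii), let $\mathcal C$ be any cell of radius $\rho$. By changing one block at a time, join it through finitely many adjacent cells to the sequence of cells with centers $ke$, $k=1,2,\dots$, and subsample $(i,\dots,i)$. Every conductance on this path is positive. Along the ray, the $k$th conductance is at least $\exp(ck^2-o(k^2))$.

Let $l\to\infty$ in Lemma S1. The series converges and the last term vanishes, so $f_{\mathcal C}^2\le R\,\mathcal E(f)$ for some finite $R$. Apply Lemma S2 with $\nu$ uniform on $\mathcal C$ and $W=0$, and let $N\to\infty$. Since $\varphi$ is bounded below on $\mathcal C$, the expected number of visits to $\mathcal C$ is finite. Hence, from Lebesgue almost every state in $\mathcal C$, the chain visits $\mathcal C$ finitely often almost surely.

Now start anywhere. The acceptance probability is positive, so some proposal is eventually accepted. From then on the state is always one of the past proposals, each of which has a density. Almost surely, it never lies in the exceptional null set. The strong Markov property shows that $\mathcal C$ is visited finitely often. Finitely many cells cover $\{|\theta|\le T\}\times\{1,\dots,n\}^m$ for each $T$, which proves (ii). ∎

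### Proof of Proposition 1

The density proportional to $e^qp_\Theta$ is Gaussian with covariance $(H+Q)^{-1}$. Under it, the variables $\eta_j=\omega_{u_j}^{1/2}x_{u_j}^T(\theta-\theta^\star)$ are Gaussian with covariance $\Gamma_u$. Each $d_{u_j}$ is a function of $\eta_j$ alone. It equals $\eta_j^2/2+O(|\eta_j|)$ and has derivative $O(1+|\eta_j|)$.

Averaging over signs gives a vector $\varsigma\in\{-1,1\}^m$ with $\varsigma^T\Gamma_u^{-1}\varsigma\le\operatorname{tr}\Gamma_u^{-1}<n$. For large $T$, choose $\eta_j=\varsigma_j\sqrt{2T}+O(1)$ so that $d_{u_j}=T$. On the box of side $1/T$ around this point, all $d_{u_j}$ are within one of $T$, so $\widehat L\ge\exp(q+nT-O(1))$. The box therefore contributes at least

$$
\exp\big(nT-T\varsigma^T\Gamma_u^{-1}\varsigma-O(\sqrt T)\big)
$$

to the integral. This tends to infinity with $T$. ∎

### The estimator near the mode

Fix $\theta$. Let $v_i=w_i-n^{-1}\sum_kw_k$ and $s^2=n^{-1}\sum_iv_i^2$. Let $\bar v$ be the mean of the $v_{u_j}$, and let $v$ denote one uniform draw from the $v_i$. Then (2.1) can be written as

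$$
\frac{\widehat L}L=e^{T^2/2}\prod_{j=1}^m\psi(v_{u_j}),\qquad T=\sqrt m\,\bar v,\qquad\psi(t)=e^{t-t^2/2}=1+t+O(|t|^3).\tag{S2}
$$

Until the end of the proof of Theorem 3, we divide $L$, $\widehat L$ and $\mu$ by $L(\theta^\star)$, so that $\ell(\theta^\star)=0$. This does not change the chain.

**Lemma S3.** *Suppose that Assumption 1 holds and $m=O(n)$. Then:*

*(i) $q/n+\max_id_i\to\Phi_0$ uniformly on $\Theta$.*

*(ii) For some $\delta>0$, both $L(\theta)$ and $\widehat L(\theta,u)$ are at most $\exp(-cn^{1/5})$ whenever $n^{-2/5}\le|\theta-\theta^\star|\le\delta$.*

*(iii) Uniformly over $u$ and $|\theta-\theta^\star|\le3n^{-2/5}$, we have $\widehat L/L\to1$ and $\ell=O(n^{1/5})$. Moreover, $\mu(\theta\in\Theta_n)\ge cn^{-p/2}$ and $\pi(\Theta_n^c)\le\exp(-cn^{1/5})$.*

*(iv) The $\theta$-marginal $\nu_n^\theta$ of $\nu_n$ satisfies $nm^2\|\nu_n^\theta-\pi\|_1\to\kappa$.*

*Proof.* By the uniform law of large numbers and (A4), $q/n$ converges uniformly to the quadratic term in (3.1). By uniform continuity, $\sup_{i,\theta}|d_i(\theta)-r(z_i,\theta)|\to0$. The $z_i$ are almost surely dense in $\mathcal Z$, and (i) follows.

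Put $x=\sqrt n(\theta-\theta^\star)$. Taylor's theorem gives

$$
q=o(1)|x|-\tfrac12x^T(J+o(1))x,\qquad n\max_i|d_i|\le C|x|^3/\sqrt n .
$$

Both $\ell$ and $\log\widehat L$ are at most $q+n\max_i|d_i|$. This is at most $-c|x|^2$ for $n^{1/10}\le|x|\le\delta\sqrt n$ if $\delta$ is small, which proves (ii).

Let $\beta=\max_i|v_i|$. In the region of (iii), $m\beta\le C|x|^3/\sqrt n=O(n^{-1/5})$. So (S2) gives $\widehat L/L\to1$, and the last display gives $\ell=O(n^{1/5})$. Integrating over $|x|\le1$ gives the lower bound $cn^{-p/2}$, both for $\mu$ and for $\int Lp_\Theta$. By (A3) and the uniform law of large numbers, $\ell\le-cn$ when $|\theta-\theta^\star|\ge\delta$. Together with (ii), this completes (iii).

For (iv), let $\theta\in\Theta_n$. We have $\mathrm E\psi(v)=1+O(\beta^3)$ and $\prod_j\psi(v_{u_j})=1+O(m\beta)$. Also $T^2\le m\beta^2$ and $\mathrm ET^2=s^2\le\beta^2$. Writing $e^{T^2/2}=1+(e^{T^2/2}-1)$ in (S2), we obtain

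$$
\frac{L_m}L=1+\frac{s^2}2+O(m\beta^3)=1+\frac1{nm^2}\Big\{\frac{V_n(x)}2+O\Big(\frac{|x|^9}{\sqrt n}\Big)\Big\},
$$

where $V_n(x)$ is the empirical variance of the numbers $n^{3/2}d_i$. Here $V_n(x)\le C|x|^6$ and $V_n(x)\to V(x)$.

The density of $x$ under $\pi(\cdot\mid\Theta_n)$ converges pointwise to that of $\mathcal N(0,J^{-1})$ and is at most $Ce^{-c|x|^2}$. Normalizing the last display and using dominated convergence gives $nm^2\|\nu_n^\theta-\pi(\cdot\mid\Theta_n)\|_1\to\kappa$. By (iii), $nm^2\pi(\Theta_n^c)\to0$. ∎

### Proof of Theorem 2

*Part (i), $\alpha=0$.* The upper bound follows from Lemmas 1(i) and S3(i).

For the lower bound, fix $\eta>0$. Cover $\mathcal Z$ by finitely many nonempty relatively open sets on each of which $r(\cdot,\theta)$ varies by at most $\eta$, for every $\theta$. For large $n$, each set contains at least $cn$ observations. Given $\theta$, take a set containing a maximizer of $r(\cdot,\theta)$. Its observations satisfy $d_i\ge\max_zr(z,\theta)-2\eta$.

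Sort these observations by $d_i$ and cut them into consecutive groups of size $m$. There are at least $cn/(2m)$ full groups, and the $d_i$ are uniformly bounded. So in one group the $d_i$ have range $O(m/n)$. If $u$ lists that group, the variance correction in (2.1) is $O(m)=o(n)$.

This event has probability $m!/n^m$ with replacement and $1/\binom nm$ without replacement. Both are at least $(m/(3n))^m=e^{-o(n)}$. Hence $n^{-1}\log L_m\ge\Phi_0-2\eta-o(1)$ uniformly, and $\eta$ is arbitrary.

*Part (i), $\alpha>0$.* Now $|w_i|\le w_*$ for some constant $w_*$. Let $F_n(y)$ be the average inside the integral in Lemma 1(ii). Its maximum is attained in $[-w_*,w_*]$, and $\log F_n$ is uniformly Lipschitz on bounded sets. For $|y|>w_*$, we have $F_n(y)\le e^{-(|y|-w_*)^2/2}\max F_n$. Therefore

$$
\frac cm(\max F_n)^m\le\int F_n(y)^mdy\le C(\max F_n)^m .
$$

By the uniform law of large numbers, $F_n$ converges to the expectation in the definition of $\Phi_\alpha$, uniformly over $\Theta\times[-w_*,w_*]$. This proves (i).

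*Part (ii).* By (i), $L_m\le e^{-cn}$ when $|\theta-\theta^\star|\ge\delta$. Lemma S3(ii) and (iii) then give $\pi_m(\Theta_n^c)\le\exp(-cn^{1/5})$. Since $\pi_m(\cdot\mid\Theta_n)=\nu_n^\theta$, the result follows from Lemma S3(iv).

*Part (iii).* By (i) and continuity, $L_m\ge e^{cn}$ on a fixed set of positive volume, whereas $L_m\le e^{o(n)}$ on $\Theta_n$. Hence $\pi_m(\Theta_n)\to0$, while $\pi(\Theta_n)\to1$. ∎

### Proof of Theorem 3

*Part (i).* We may assume that $\epsilon<B_-$. Put $b=B_--\epsilon/2$, and let $D$ be the path component of $\{\Phi_0>-b\}$ that contains $\theta_0$. The set $D$ is relatively open in $\Theta$, and $\Phi_0=-b$ on its relative boundary. By the definition of $B_-$, the function $\Phi_0$ is negative on $\overline D\setminus\{\theta_0\}$.

Let $\nu_D$ be $\mu$ restricted to $\theta\in D$ and normalized. Lemma 1(i) and Lemma S3(i)–(iii) give $\|\nu_D-\nu_n\|_1\le\exp(-cn^{1/5})$.

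The chain that also rejects every proposal outside $D$ has stationary distribution $\nu_D$. Start it from $\nu_D$ and couple it with the original chain. If their initial states agree, the chains agree until a proposal falls in $\Theta\setminus D$.

By convexity, such a proposal requires the current $\theta$ to be within $\delta_n$ of the relative boundary of $D$. There $\Phi_0\le-b+o(1)$. By Lemma 1(i) and Lemma S3(i) and (iii), that region has $\nu_D$-probability at most $e^{-nb+o(n)}$. A union bound gives

$$
\big\|\operatorname{Law}(\theta^{(k)})-\nu_n^\theta\big\|_1\le2\exp(-cn^{1/5})+2ke^{-nb+o(n)} .
$$

For $k\le e^{n(B_--\epsilon)}$ this is $o(n^{-1}m^{-2})$. Lemma S3(iv) completes the proof of (i).

*Part (ii).* Choose a path from $\theta_0$ to a point $\theta_1$ with $\Phi_0(\theta_1)>0$, along which $\Phi_0>-B_+-\epsilon/2$. By contracting it slightly toward $\theta_0$ and approximating, we may take it to be polygonal and contained in the interior of $\Theta$. We use cells of radius $n^{-2}$.

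Let $\mathcal C$ be any cell whose center is within $2n^{-2/5}$ of $\theta^\star$. We join it to a cell centered at $\theta_1$ in two stages, with consecutive centers at most $n^{-2}$ apart.

First, move the center along a segment to $\theta^\star$, keeping the subsample fixed. Then change the subsample one block at a time to $(1,\dots,1)$. By Lemma S3(iii) and $m\log n=o(n)$, we have $\mu\ge e^{-o(n)}$ on all these cells.

Second, take $O(n^2)$ centers $t_0=\theta^\star,t_1,\dots$ along the segment from $\theta^\star$ to $\theta_0$ and then along the polygonal path. Let $i_j$ maximize $d_i(t_j)$. We may take $i_0=1$, because all $d_i(\theta^\star)$ vanish. Move the center from $t_j$ to $t_{j+1}$, and then change $(i_j,\dots,i_j)$ to $(i_{j+1},\dots,i_{j+1})$ one block at a time.

The $d_i$ are uniformly Lipschitz. So on the balls around $t_j$ and $t_{j+1}$, both $d_{i_j}$ and $d_{i_{j+1}}$ are within $O(n^{-2})$ of $\max_id_i$. Every subsample made of these two indices therefore has

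$$
\log\widehat L=q+n\max_id_i+O(1/n)
$$

on these balls. By Lemma S3(i), $\mu\ge e^{-n(B_++\epsilon/2)-o(n)}$ on every cell of the path, and $\mu\ge e^{n\Phi_0(\theta_1)-o(n)}$ on the last cell.

There are $O(n^2m)$ cells. Between consecutive balls $g\ge1$, and $v_\rho^2/(mn^m)=e^{-o(n)}$. Lemma S1 gives, uniformly in $\mathcal C$,

$$
f_{\mathcal C}^2\le R\,\mathcal E(f)+W\|f\|^2,\qquad R=e^{n(B_++\epsilon/2)+o(n)},\quad W=e^{-n\Phi_0(\theta_1)+o(n)}.\tag{S3}
$$

Draw $\mathcal C$ at random, with its center uniform on the ball of radius $2n^{-2/5}$ around $\theta^\star$ and with a uniform subsample. Let $\nu$ be the law of a uniform point of $\mathcal C$. By Jensen's inequality, (S3) holds with $\int f\,d\nu$ in place of $f_{\mathcal C}$.

On $\{\theta\in\Theta_n\}$, the density of $\nu$ is constant. There, the logarithms of this density, of $\mu$ and of the density of $\nu_n$ are all $o(n)$. Hence $\nu_n\le e^{o(n)}\nu$, and $d\nu/d\mu\ge e^{-o(n)}$ on $\{\theta\in\Theta_n\}$. Lemma S2 now gives

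$$
\frac1N\sum_{k<N}\Pr{}_{\nu_n}\big(\theta^{(k)}\in\Theta_n\big)\le e^{o(n)}\Big(\frac RN+W\Big).
$$

The right side tends to zero uniformly over $N\ge e^{n(B_++\epsilon)}$, while $\pi(\Theta_n)\to1$. ∎

### Proof of Theorem 4

*Part (i).* All constants in this part are universal. Put $a=\Delta/m\le a_0\le1/4$, so that $\varepsilon=a^2+ma^3$. In the notation of (S2),

$$
|\ell-q|\le ma,\qquad\mathrm Ev=0,\qquad s^2\le a^2,\qquad\mathrm E|v|^3\le8a^3 .
$$

Let $\hat s^2$ be the sample variance of the $v_{u_j}$, and put $Y=\log(\widehat L/L)=m(\bar v-\hat s^2/2)$. Then $\widetilde L/L=\exp(\min\{Y,m+q-\ell\})$, and $3m/4\le m+q-\ell\le5m/4$.

*Step 1: removing atypical subsamples.* Let $F$ be the event that at least $k=\lceil m/2\rceil$ of the $|v_{u_j}|$ exceed $1/4$. By Chebyshev's inequality and a union bound, $\Pr(F)\le2^m(16a^2)^k$. If $a_0$ is small enough, then

$$
e^{3m}\Pr(F)\le(64e^6a^2)^k\le Ca^2 .
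$$

Outside $F$, the sample median lies in $[-1/4,1/4]$, so $|\bar v|\le1/4+\hat s$. Hence $Y/m\le1/4+\hat s-\hat s^2/2\le3/4$, and the cap is inactive. If in addition $|\bar v|>3$, then $\hat s>11/4$ and $Y<0$. Also $\Pr(|\bar v|>3)\le a^2/9$.

On $F$, both $\widetilde L/L$ and $e^Y1\{|\bar v|\le3\}$ are at most $e^{3m}$. Combining these bounds,

$$
\big|\widetilde L_m/L-\mathcal I\big|\le Ca^2,\qquad\mathcal I:=\mathrm E\big[e^Y;\,|\bar v|\le3\big].\tag{S4}
$$

*Step 2: lower bound.* Let $Z(y)=\mathrm E\exp\{(1+y)v-v^2/2\}$. For $|y|\le4$, the third derivative of the integrand in $v$ is uniformly bounded on $\mathbb R$. Taylor's theorem gives

$$
Z(y)=1+s^2(y+y^2/2)+O(a^3).\tag{S5}
$$

Use (S2), together with $e^{T^2/2}\ge1$, $\psi\le e^{1/2}$ and $1\{|\bar v|>3\}\le\sum_jv_{u_j}^2/(9m)$. This gives

$$
\mathcal I\ge Z(0)^m-\tfrac19\mathrm E[v^2\psi(v)]\,Z(0)^{m-1}\ge1-C\varepsilon .
$$

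*Step 3: upper bound.* Let $\xi$ be standard normal. We claim that, for $|T|\le3\sqrt m$,

$$
e^{T^2/2}-1\le C\,\mathrm E_\xi\big[\cosh(\xi T)-1;\,|\xi|\le4\sqrt m\big].\tag{S6}
$$

We may take $T\ge0$ and keep only $\xi\in[T+\frac12,T+1]$. On this interval, $\cosh(\xi T)-1\ge\frac12e^{\xi T}(1-e^{-T/2})^2$. The expectation of $e^{\xi T}$ over the interval is a fixed positive multiple of $e^{T^2/2}$. Finally, $(1-e^{-T/2})^2$ and $1-e^{-T^2/2}$ are both comparable to $\min(1,T^2)$. This proves (S6).

Insert (S6) in (S2). All terms are nonnegative, so we may drop the restriction on $\bar v$. By the symmetry of $\xi$,

$$
\mathcal I\le Z(0)^m+C\,\mathrm E_\xi\big[Z(\xi/\sqrt m)^m-Z(0)^m;\,|\xi|\le4\sqrt m\big].
$$

By (S5) and $Z(0)^m\ge1-Cma^3$, the last expectation is at most

$$
Cma^3+\mathrm E_\xi\big[e^{Cma^3+s^2\xi^2/2}\cosh(\sqrt m\,s^2\xi)-1\big]
=Cma^3+\frac{\exp\{Cma^3+ms^4/(2-2s^2)\}}{\sqrt{1-s^2}}-1 .
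$$

This is at most $e^{C\varepsilon}-1$. Since $1+C(t-1)\le t^C$ for $C,t\ge1$, we obtain $\mathcal I\le e^{C\varepsilon}$ with a larger constant. Together with (S4), this proves (i).

*Part (ii).* For nonnegative functions $f_1,f_2$ with finite positive integrals, the normalized densities are at most $2\int|f_1-f_2|/\int f_2$ apart in $L^1$. Take $f_1=\widetilde L_mp_\Theta$ and $f_2=Lp_\Theta$. Use (i) on $A$, and $|\widetilde L_m-L|\le L+e^{q+m}$ on $A^c$.

*Part (iii).* Let $k=\lfloor n\Delta_0^3/(64m^3)\rfloor$. Then $1\le k\le n/64$ and $k\ge n\Delta_0^3/(128m^3)$. Compare two populations. In the first, all $d_i$ vanish. In the second, $d_i=-4m/n$ on a uniformly random set of $k$ indices and $d_i=0$ elsewhere. Both have $\Delta\le\Delta_0$, and their log-likelihoods are $q$ and $q-4km/n$.

Fix the internal randomness of the estimator. On the first population it reads a fixed set of at most $m$ indices. The random set avoids these with probability at least $(1-2k/n)^m\ge e^{-3km/n}$, and then the two outputs agree.

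The estimator is nonnegative. So for some choice of the set, its expectation on the second population is at least $e^{-3km/n}$ times its expectation on the first. The two values of $\log(\mathrm EL'/L)$ therefore differ by at least $km/n$, unless one is infinite. One of them has absolute value at least $km/(2n)\ge\Delta_0^3/(256m^2)$. ∎

### Proof of Corollary 1

Put $x=\sqrt n(\theta-\theta^\star)$, and decrease $\delta$ so that $M\delta\le\lambda/8$. By (B2), on $U$,

$$
|\ell-q|\le\Delta\le M|x|^3/\sqrt n\le\lambda|x|^2/8 .
$$

By (B1), $q-\ell(\theta^\star)\le C-3\lambda|x|^2/8$ everywhere. Integrating over $|x|\le1$ and using (B3) gives $\int Lp_\Theta\ge cn^{-p/2}L(\theta^\star)$. Consequently, as densities in $x$, both $\pi$ on $U$ and $e^qp_\Theta/\int Lp_\Theta$ on $\Theta$ are at most $Ce^{-\lambda|x|^2/4}$.

Apply Theorem 4(ii) with $A=\{|\theta-\theta^\star|\le\varrho\}$, where $\varrho^3=a_0m/(Mn)$. Choosing the constant in $m\le cn$ small makes $\varrho$ as small as we wish. In particular, $A\subset U$ and $\Delta\le a_0m$ on $A$.

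On $A$ we have $\varepsilon\le1+\Delta\le1+M\varrho|x|^2$. For small $\varrho$, this gives $e^{C\varepsilon}-1\le C'\varepsilon e^{\lambda|x|^2/8}$. The first term in Theorem 4(ii) is therefore at most

$$
\frac C{m^2}\int\Big(\frac{|x|^6}n+\frac{|x|^9}{n^{3/2}}\Big)e^{-\lambda|x|^2/8}dx=O\Big(\frac1{nm^2}\Big).
$$

By (B4), the other two terms sum to at most $Ce^{m-\lambda n\varrho^2/8}+O(n^{-3})$. For small $\varrho$ we have $m=Mn\varrho^3/a_0\le\lambda n\varrho^2/16$, and $n\varrho^2\ge cn^{1/3}$ because $m\ge1$. These terms are thus $O(n^{-3})$, which is $O(n^{-1}m^{-2})$. ∎
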